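# An inertial gradient penalty method under a blockwise Attouch–Czarnecki condition, with an exact step size criterion for penalties of prescribed growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial gradient penalty method of Boţ, Csetnek and Nimana for minimizing a smooth convex function over the minimizers of another one. We prove that the iterates converge weakly to a solution when the usual Fenchel conjugate condition holds only for sums of step sizes over blocks of iterations. The steps on the objective may oscillate or vanish. For the steps on the penalty it suffices that they stay away from zero, have vanishing increments and obey an explicit upper bound, which approaches four times the earlier bound as the inertial parameter tends to one. For such penalty steps, and for each class of penalties with a prescribed quadratic or flatter growth profile, we characterize the objective step sizes that give convergence on the whole class: their sums over an explicit partition must be square summable and not summable. For nonincreasing step sizes, this shows that the Attouch–Czarnecki condition for the profile is necessary.

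**Key Words.** penalization, inertial algorithm, simple bilevel optimization, Fenchel conjugate, Moreau envelope

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $f,g:H\to\mathbb R$ are convex differentiable functions whose gradients have Lipschitz constants $L_f$ and $L_g>0$. We normalize $\min g=0$, write $C:=\operatorname{argmin}g$, and consider

$$\min_{x\in C}f(x).\tag{1}$$

The solution set $\mathcal S$ is assumed nonempty, and $\bar f$ denotes the optimal value.

Since the work of Attouch and Czarnecki [2], the standard hypothesis for the convergence of penalty schemes with step sizes $\lambda_n$ and penalty parameters $\beta_n$ has been

$$\sum_{n=1}^\infty\lambda_n\beta_n\Big[g^*\Big(\frac p{\beta_n}\Big)-\sigma_C\Big(\frac p{\beta_n}\Big)\Big]<+\infty\quad\forall p\in\operatorname{ran}N_C.\tag{2}$$

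Here $g^*$ is the Fenchel conjugate, $\sigma_C$ the support function and $N_C$ the normal cone. Peypouquet [15] analysed the gradient method under (2); see also [13]. Boţ, Csetnek and Nimana [7] added an inertial term. We write their method with $\gamma_n=\lambda_n\beta_n$, which lets us also admit $\lambda_n=0$.

**Algorithm 1** *Initialization: Fix $\alpha\in[0,1)$, sequences $\lambda_n\ge0$ and $\gamma_n>0$, and points $x_0,x_1\in H$.*

*Iterative step: For $n\ge1$ set*
$$x_{n+1}:=x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla f(x_n)-\gamma_n\nabla g(x_n).$$

Theorem 11 of [7] states that $x_n$ converges weakly to a point of $\mathcal S$ and that $f(x_n)\to\bar f$. It assumes that $\alpha,\lambda_n>0$, that $f$ is bounded below, that (2) holds, and that for some $c>1$ and $K>0$

$$\begin{gathered}\frac{L_f+\beta_nL_g}2-\frac{1-\alpha}{\lambda_n}\le-c-(1+\alpha)K,\qquad\beta_{n+1}-\beta_n\le K\gamma_{n+1},\\ \frac1{\lambda_{n+1}}-\frac1{\lambda_n}\le\frac2\alpha,\qquad\liminf_n\gamma_n>0,\qquad\sum_n\lambda_n=+\infty.\end{gathered}\tag{3}$$

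In particular, $L_g\gamma_n<2(1-\alpha)$.

Later work has added acceleration and more general data. Boţ, Chenchene, Csetnek and Hulett [5] obtain rates and weak convergence for proximal-gradient and Nesterov-type schemes with polynomial parameters, under Hölderian growth or a version of (2). The recent inertial schemes for monotone inclusions in [6, 16] use Fitzpatrick function analogues of (2). The accelerated schemes differ from Algorithm 1, and our results do not concern them.

We ask which parameter sequences make Algorithm 1 converge, and prove the following.

- Theorem 8 replaces (2) by a strictly weaker blockwise condition. If $\inf_n\gamma_n>0$ and $\gamma_{n+1}-\gamma_n\to0$, weak convergence needs neither a lower bound on $f$ nor a restriction on the increments of $\beta_n$ and $1/\lambda_n$. In that case the bound $2(1-\alpha)$ also improves to the number $\kappa(\alpha)$ in (5) below. For nonconstant $g$, Theorem 8 contains [7, Theorem 11].
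- Theorem 11 gives, for such $\gamma_n$, a necessary and sufficient condition on an arbitrary sequence $\lambda_n\ge0$ for convergence on all problems whose penalty has a given growth profile.

To our knowledge, the blockwise condition and the characterization are new. Several tools come from elsewhere. The sequence $z_n$ below appears in [9], and Moreau envelopes serve as Lyapunov functions in [8]. Lemma 4 uses the off-by-one multiplier technique of [12]. The bound $\kappa(\alpha)$ is the merely convex counterpart of the region obtained in [14, Theorem 3.3] for the unconstrained heavy-ball method on strongly convex functions. The identification of the weak limit is in the spirit of [1]. For other planar counterexamples in smooth convex optimization, see [4].

We fix $\bar x\in\mathcal S$ and put $\bar p:=-\nabla f(\bar x)\in N_C(\bar x)$ and $h(x):=\langle\bar p,x-\bar x\rangle$. Then $h\le0$ on $C$, and $\bar f-f\le h$ on $H$. For $t\ge0$ let

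$$\theta(t):=g^*(t\bar p)-\sigma_C(t\bar p)=\sup_{x\in H}\{th(x)-g(x)\}\in[0,+\infty].\tag{4}$$

This function is convex and vanishes at $0$, so it is nondecreasing. Finally, we set $[t]_+:=\max\{t,0\}$, $b:=1-\alpha$ and

$$\kappa(\alpha):=\min_{b<s\le2}\frac{s(b^2+2\alpha s)}{s-b}=\begin{cases}2(1+\alpha),&\alpha\le\sqrt5-2,\\(1-\alpha)\big(\sqrt{1+\alpha}+\sqrt{2\alpha}\big)^2,&\alpha\ge\sqrt5-2.\end{cases}\tag{5}$$

To check the formula, substitute $u=s-b$: the quotient becomes $b(1+3\alpha)+2\alpha u+b^2(1+\alpha)/u$. The ratio $\kappa(\alpha)/(2b)$ exceeds $1$ for $\alpha>0$ and tends to $4$ as $\alpha\to1$.

## 2 Convergence analysis

A *partition* means a decomposition of $\{1,2,\dots\}$ into consecutive, nonempty, finite intervals $I_1,I_2,\dots$. We write
$$\ell_k:=|I_k|,\qquad\Lambda_k:=\sum_{n\in I_k}\lambda_n.$$
Lemmas 4–7 and Theorem 8 use the following hypotheses.

**Assumption 2**

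*(I) There are constants with $0<\underline\gamma\le\gamma_n\le\overline\gamma$ for all $n$.*

*(II) $\sum_n\lambda_n=+\infty$.*

*(III) There is a partition with $\sum_k\Lambda_k^2<+\infty$ such that, for every $c>0$ and some index $k_c$,*
$$\sum_{k\ge k_c}\ell_k\,\theta\Big(\frac{c\Lambda_{k+1}}{\ell_k}\Big)<+\infty.$$

*(IV) Either (a) $\gamma_{n+1}-\gamma_n\to0$ and $L_g\limsup_n\gamma_n<\kappa(\alpha)$, or (b) $\sum_n\|x_{n+1}-x_n\|^2<+\infty$.*

**Remark 3** Suppose that $g$ is nonconstant and that the hypotheses of [7, Theorem 11] hold. Then (I) and (II) follow from (3).

Condition (III) holds with $I_k=\{k\}$. Indeed, (2) with $p=c\overline\gamma\bar p$ gives $\sum_n\theta(c\lambda_n)<+\infty$. Moreover, there are $y\in C$ and $0\ne p\in N_C(y)$. Since $g\le\frac{L_g}2\|\cdot-y\|^2$, we have $g^*(tp)-\sigma_C(tp)\ge t^2\|p\|^2/(2L_g)$, so (2) gives $\sum_n\lambda_n^2<+\infty$.

Condition (IV)(b) is proved under these hypotheses in [7, Lemma 8(ii)]. We include this alternative because (3) does not force $\gamma_{n+1}-\gamma_n\to0$. The explicit parameters in [7, Remark 12] satisfy (IV)(a). Finally, (3) contains the second hypothesis of Theorem 8(ii), so both conclusions of [7, Theorem 11] are recovered.

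We use the notation $v_n:=x_n-x_{n-1}$, $z_n:=x_n+\frac\alpha bv_n$ and
$$V_N:=\sum_{n=1}^{N+1}\|v_n\|^2,\qquad G_N:=\sum_{n=1}^Ng(x_n),\qquad M_N:=\max_{1\le n\le N}\|\nabla f(x_n)\|.$$
Three estimates prepare the proof.

**Lemma 4** *There is $c_0>0$ such that, for all $N$,*
$$V_N\le c_0\Big(1+\sum_{n=1}^N\lambda_n^2\|\nabla f(x_n)\|^2\Big).$$

**Proof.** Only case (IV)(a) needs an argument. Choose $\tau$ with $L_g\limsup_n\gamma_n<\tau<\kappa(\alpha)$. By (5),
$$\mu:=\min_{0\le s\le2}\Big\{b-s+\frac{s(b^2+2\alpha s)}\tau\Big\}>0.$$
Take $\delta\in(0,b/2]$ with $\delta(8/\tau+4/b)\le\mu/2$, and put $r_n:=\sqrt{\gamma_n/\gamma_{n-1}}$. Fix $m\ge2$ such that $L_g\gamma_n\le\tau$ and $|r_n-1|\le\delta$ for $n\ge m$. It suffices to treat $N>m$.

Define three sequences in $\ell^2(\mathbb Z;H)$, whose norm we denote by $\|\cdot\|_2$:

- $a_n:=\sqrt{\gamma_n}\,\nabla g(x_n)$ for $m\le n\le N$, and $a_n:=0$ otherwise;
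- $w_n:=0$ for $n\le m$, and $w_{n+1}:=\alpha w_n-a_n$;
- $e_n:=v_n/\sqrt{\gamma_n}-w_n$ for $m\le n\le N+1$, and $e_n:=0$ otherwise.

Then $\|a\|_2\le2\|w\|_2$. For $s=1-\cos t$ we have
$$|1-e^{it}|^2=2s,\qquad|\alpha-e^{it}|^2=b^2+2\alpha s,\qquad\operatorname{Re}(e^{it}-\alpha)=b-s.$$
Parseval's identity, applied coordinatewise to $a_n=\alpha w_n-w_{n+1}$, therefore gives

$$\mu\|w\|_2^2\le\frac1{2\tau}\sum_{n\in\mathbb Z}\|a_n-a_{n-1}\|^2-\sum_{n\in\mathbb Z}\langle a_n,w_n\rangle.\tag{6}$$

We use the standard inequality (see [3, Theorem 18.15])
$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\frac1{2L_g}\|\nabla g(x)-\nabla g(y)\|^2.$$
With $(x,y)=(\bar x,x_n)$ it gives $\|a_n\|^2/(2\tau)\le g(x_n)$ for $m\le n\le N$. With $(x,y)=(x_n,x_{n-1})$ it gives
$$\frac1{2\tau}\|a_n-r_na_{n-1}\|^2\le g(x_{n-1})-g(x_n)+\langle a_n,w_n+e_n\rangle\qquad(m<n\le N).$$
Also,
$$\|a_n-r_na_{n-1}\|^2\ge\|a_n-a_{n-1}\|^2-2\delta\|a_n-a_{n-1}\|\|a_{n-1}\|.$$
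We sum over $n$, include the boundary terms $\|a_m\|^2$ and $\|a_N\|^2$, and use (6). This yields

$$\mu\|w\|_2^2\le2g(x_m)+\frac{8\delta}\tau\|w\|_2^2+2\|w\|_2\|e\|_2.\tag{7}$$

By the iterative step, for $m\le n\le N$,
$$e_{n+1}=\alpha e_n+(1-r_{n+1})(w_{n+1}+e_{n+1})-\lambda_n\nabla f(x_n)/\sqrt{\gamma_n}.$$
Hence $\|e\|_2\le\frac2b(\delta\|w\|_2+E)$, where
$$E:=\underline\gamma^{-1/2}\Big(\|v_m\|+\Big(\sum_{n=m}^N\lambda_n^2\|\nabla f(x_n)\|^2\Big)^{1/2}\Big).$$
Now (7) gives $\frac\mu2\|w\|_2^2\le2g(x_m)+\frac4bE\|w\|_2$. So $\|w\|_2+\|e\|_2$ is at most a multiple of $1+E$, with a factor independent of $N$. The claim follows from $v_n=\sqrt{\gamma_n}(w_n+e_n)$. ■

**Lemma 5** *For all $y\in H$ and $n\ge1$,*

$$\frac b2\big(\|z_{n+1}-y\|^2-\|z_n-y\|^2\big)\le\lambda_n\langle\nabla f(x_n),y-x_n\rangle+\gamma_n\big(g(y)-g(x_n)\big)+\frac{\|v_{n+1}\|^2}{2b}.\tag{8}$$

**Proof.** Put $u_n:=\lambda_n\nabla f(x_n)+\gamma_n\nabla g(x_n)=\alpha v_n-v_{n+1}$. Then $z_{n+1}=z_n-u_n/b$, so the left-hand side equals
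$$\langle u_n,y-x_n\rangle+\frac{\|v_{n+1}\|^2-\alpha^2\|v_n\|^2}{2b}.$$
The convexity of $g$ completes the proof. ■

The next lemma is the main step. It lets us apply the Fenchel–Young inequality once per block instead of once per iteration.

**Lemma 6** *There is $c_1>0$ with the following property. For every $c>0$ there is $B_c<+\infty$ such that, for all $N$,*
$$\sum_{n=1}^N\lambda_n[h(x_n)]_+\le\frac{c_1}c\big(G_N+V_N+M_N^2\big)+B_c.$$

**Proof.** In this proof $K$ denotes constants that depend only on $\alpha$ and $\overline\gamma$. Fix $k\ge k_c$ such that $I_{k+1}$ meets $[1,N]$. Set
$$J:=(I_k\cup I_{k+1})\cap[1,N],\qquad Q_k:=\sum_{n\in J}\big(g(x_n)+\|v_n\|^2\big)+M_N^2(\Lambda_k+\Lambda_{k+1})^2.$$
For $n\in J$ let
$$\varphi_n:=\min_{y\in H}\Big\{\ell_kg(y)+\frac12\|z_n-y\|^2\Big\},$$
and let $y_n$ be the minimizer. Testing with $y=x_n$ and using $\|z_n-x_n\|\le\|v_n\|/b$, we obtain

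$$\ell_kg(y_n)\le\varphi_n\le\ell_kg(x_n)+\frac{\|v_n\|^2}{2b^2},\qquad\|x_n-y_n\|\le\frac{\|v_n\|}b+\sqrt{2\varphi_n}.\tag{9}$$

In particular, $g(y_n)-g(x_n)\le\|v_n\|^2/(2b^2)$.

Let $n,n+1\in J$. We test $\varphi_{n+1}$ with $y_n$ and apply (8) with $y=y_n$ to get
$$\varphi_{n+1}\le\varphi_n+\frac{\lambda_nM_N}b\sqrt{2\varphi_n}+K\big(\|v_n\|^2+\|v_{n+1}\|^2+\lambda_n^2M_N^2\big).$$
Choose $m\in I_k$ for which $g(x_m)$ is smallest. Then $\varphi_m\le KQ_k$ by (9). Summation shows that $P:=\max\{\varphi_n:n\in J,\ n\ge m\}$ satisfies
$$P\le KQ_k+\frac{M_N(\Lambda_k+\Lambda_{k+1})}b\sqrt{2P}.$$
Young's inequality then gives $P\le KQ_k$.

For $n\in I_{k+1}\cap[1,N]$, it follows from (4) and (9) that
$$\begin{aligned}c\Lambda_{k+1}h(x_n)&\le\ell_kg(y_n)+\ell_k\theta\Big(\frac{c\Lambda_{k+1}}{\ell_k}\Big)+c\Lambda_{k+1}\|\bar p\|\|x_n-y_n\|\\&\le KQ_k+\ell_k\theta\Big(\frac{c\Lambda_{k+1}}{\ell_k}\Big)+c^2\|\bar p\|^2\Lambda_{k+1}^2.\end{aligned}$$
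The last expression is nonnegative and independent of $n$. It therefore also bounds $c\sum_{n\in I_{k+1},\,n\le N}\lambda_n[h(x_n)]_+$.

We sum over $k$, using (III) and
$$\sum_kQ_k\le2(G_N+V_N)+4M_N^2\sum_k\Lambda_k^2.$$
The finitely many terms with $n\in I_1\cup\dots\cup I_{k_c}$ are absorbed into $B_c$. ■

**Lemma 7** *The sequence $\{x_n\}$ is bounded, and the series $\sum_n\|v_n\|^2$, $\sum_ng(x_n)$ and $\sum_n\lambda_n|f(x_n)-\bar f|$ converge.*

**Proof.** Set
$$T_N:=\max_{1\le n\le N+1}\|z_n-\bar x\|^2+G_N+\sum_{n=1}^N\lambda_n|f(x_n)-\bar f|.$$
Below, $K$ denotes constants independent of $N$, $c$ and $\varepsilon$. We have
$$\langle\nabla f(x_n),\bar x-x_n\rangle\le\bar f-f(x_n)\le2[h(x_n)]_+-|f(x_n)-\bar f|.$$
Summing (8) with $y=\bar x$ thus gives
$$T_N\le K\Big(1+V_N+\sum_{n=1}^N\lambda_n[h(x_n)]_+\Big).$$

Since $x_n=\alpha x_{n-1}+bz_n$, the point $x_n$ is a convex combination of $x_0,z_1,\dots,z_n$. Hence $M_N^2\le K(1+T_N)$. Moreover, $\sum_n\lambda_n^2\le\sum_k\Lambda_k^2<+\infty$. By Lemma 4, for each $\varepsilon\in(0,1]$ there is therefore $B'_\varepsilon$ with $V_N\le B'_\varepsilon+\varepsilon M_N^2$ for all $N$.

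Combining these bounds with Lemma 6 for $c\ge1$, we get
$$T_N\le K(\varepsilon+1/c)\,T_N+B_{c,\varepsilon},$$
with $B_{c,\varepsilon}$ independent of $N$. Choose $c$ and $\varepsilon$ so that $K(\varepsilon+1/c)\le1/2$. Then $T_N$ is bounded, and so are $x_n$, $M_N$ and $V_N$. ■

**Theorem 8** *Let Assumption 2 hold.*

*(i) The sequence $\{x_n\}$ converges weakly to a point of $\mathcal S$.*

*(ii) We have $f(x_n)\to\bar f$ in each of the following cases:*

- *$\operatorname{dist}(x_n,C)\to0$, which is automatic if $\dim H<\infty$;*
- *$\lambda_n>0$ for all $n$ and $\sup_n(1/\lambda_{n+1}-1/\lambda_n)<+\infty$.*

**Proof.** By Lemma 7, $z_n-x_n\to0$ and $g(x_n)\to0$. So the two sequences have the same weak cluster points, and these lie in $C$. By (8), the convexity of $f$ and Lemma 7, there are numbers $\eta_m\to0$ such that, for all $y\in H$ and $n>m$,

$$\|z_n-y\|^2\le\|z_m-y\|^2+\frac2b\Big(|f(y)-\bar f|\sum_{j=m}^{n-1}\lambda_j+\overline\gamma(n-m)g(y)\Big)+\eta_m.\tag{10}$$

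(i) By (10), $\lim_n\|z_n-y\|$ exists for every $y\in\mathcal S$. If $y,y'\in\mathcal S$ are weak cluster points, then $\langle z_n,y-y'\rangle$ converges, which forces $y=y'$. This is Opial's argument.

By (II) and Lemma 7, $f(x_n)\to\bar f$ along some subsequence. By weak lower semicontinuity, the weak cluster points of any such subsequence lie in $\mathcal S$. Hence all such subsequences converge weakly to the same point $x^*\in\mathcal S$.

Suppose that $w\ne x^*$ is another weak cluster point. Set
$$t_n:=\frac{\langle z_n-x^*,w-x^*\rangle}{\|w-x^*\|^2},\qquad E:=\{n:t_n\ge1/2\}.$$
Both $E$ and its complement are infinite. No subsequence indexed by $E$ converges weakly to $x^*$, so $\liminf_{n\in E}|f(x_n)-\bar f|>0$. Lemma 7 then gives $\sum_{n\in E}\lambda_n<+\infty$.

Choose $m_j\in E$ with $m_j\to\infty$ and $t_{m_j}\to1$. Let $n_j$ be the first index after $m_j$ that is not in $E$. Since $g(w)=0$, (10) yields
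$$\limsup_j\big(\|z_{n_j}-w\|^2-\|z_{m_j}-w\|^2\big)\le0.$$
On the other hand,
$$\|z_n-w\|^2=\|z_n-x^*\|^2+(1-2t_n)\|w-x^*\|^2,$$
so the same difference has lower limit at least $\|w-x^*\|^2$. This contradiction proves (i).

(ii) For large $n$, let $m<n$ be the largest index with $\sum_{j=m}^{n-1}\lambda_j\ge1$. Then $m\to\infty$ as $n\to\infty$, and this sum is eventually at most $2$. By averaging, there is $i\in[m,n)$ with $\lambda_i>0$ and
$$|f(x_i)-\bar f|+\frac{g(x_i)}{\lambda_i}\le\sum_{j\ge m}\big(\lambda_j|f(x_j)-\bar f|+g(x_j)\big)\to0.$$

In the first case, let $y$ be the projection of $x_i$ onto $C$. In the second case, let $y:=x_i$, and let $K>0$ bound the increments of $1/\lambda_j$. Then $1/\lambda_{j+1}\le(1+K\lambda_j)/\lambda_j$, so $\lambda_j\ge e^{-2K}\lambda_i$ for $i\le j<n$. Consequently $n-i\le2e^{2K}/\lambda_i$.

Since $f$ is Lipschitz on bounded sets, in both cases
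$$z_i-y\to0,\qquad f(y)\to\bar f,\qquad(n-i)g(y)\to0.$$
Applying (10) between $i$ and $n$ gives $z_n-y\to0$, and hence $f(x_n)\to\bar f$. ■

**Remark 9** The constant $\kappa=\kappa(\alpha)$ is optimal for every $\alpha\le\sqrt5-2$ and for a sequence of values of $\alpha$ tending to $1$. To see this, take $f=0$ and $\gamma_n=\gamma$.

If $\alpha\le\sqrt5-2$, then $x_n=(-1)^n$ is a run of the algorithm for $g(x)=\kappa x^2/(2\gamma)$.

For larger $\alpha$ we use the polygonal cycles of [10]. The minimizer in (5) is $s=b\big(1+\sqrt{(1+\alpha)/(2\alpha)}\big)$. For each $j\ge3$ it equals $1-\cos(2\pi/j)$ at some $\alpha=\alpha_j$, and $\alpha_j\to1$. In $\mathbb C=\mathbb R^2$ put $u:=e^{2\pi i/j}$ and $\zeta:=1+\alpha-u-\alpha\bar u$. Let $P$ be the convex regular polygon with vertices $y_n:=(1-\zeta/\kappa)u^n$. Direct calculation gives
$$\max_\pm\langle\zeta u^n,y_{n\pm1}-y_n\rangle=2s\Big(\frac{s(b^2+2\alpha s)}\kappa-(s-b)\Big)=0.$$
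So $y_n$ is the projection of $u^n$ onto $P$, and $x_n=u^n$ is a run for $g=\frac\kappa{2\gamma}\operatorname{dist}^2(\cdot,P)$.

We do not claim optimality for the remaining values of $\alpha$.

## 3 An exact criterion: penalties with prescribed growth

A *profile* is a function $\psi\in C^2([0,\infty))$ with $\psi(0)=\psi'(0)=0$ such that $\omega(t):=\psi'(t)/t$ is positive and nondecreasing for $t>0$. We put $\omega(0):=0$ and note that $\psi(t)\le t^2\omega(t)/2$. Examples are $t^r/r$ with $r\ge2$, and the infinitely flat function $\int_0^tue^{-1/u}\,du$.

We say that $g$ has *$\psi$-growth* if, for some $a\in(0,1]$,
$$g(x)\ge a\,\psi\big(a\operatorname{dist}(x,C)\big)\quad\text{whenever }\operatorname{dist}(x,C)\le1.$$

If $\sum_n\lambda_n=+\infty$, the *$\psi$-partition* is obtained by ending each block at the first index for which

$$\ell_k\,\omega(\Lambda_k)\ge1.\tag{11}$$

We first construct the penalties used to prove necessity. Let $\Xi$ be the set of $C^2$ functions $\xi:(0,\infty)\to[-1,1]$ with $|y\xi'(y)|\le1$ and $|y^2\xi''(y)|\le1$. Let $D_R\subset\mathbb R^2$ be the closed disc of radius $R$ about the origin.

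**Lemma 10** *Fix a profile $\psi$, $L>0$ and $\nu\in(0,1]$. There is $\delta>0$ such that, for all sufficiently small $\varepsilon_0>0$, there are convex functions $g_\xi:\mathbb R^2\to\mathbb R$, $\xi\in\Xi$, with the following properties.*

*(a) The gradient of $g_\xi$ is $L$-Lipschitz, $\min g_\xi=0$, $\operatorname{argmin}g_\xi=\{(s,y)\in D_2:y\le0\}$, and $g_\xi$ has $\psi$-growth.*

*(b) On $[-1,1]\times(0,1]$, the gradient $\nabla g_\xi(s,y)$ depends on $\xi$ only through its values near $y$, and*
$$\frac{\varepsilon_0\nu}4\psi'\Big(\frac{\nu y}2\Big)\le\partial_yg_\xi\le\varepsilon_0\psi'(\nu y),\qquad\partial_sg_\xi=m(s,y)\,y\,(s-\xi(y))\,\partial_yg_\xi,$$
*where $\delta/4\le m(s,y)\le1$.*

**Proof.** All bounds below are uniform in $\xi$. On $D_6\cap\{y>0\}$ put
$$W:=1+\delta(s-\xi(y))^2,\qquad Q:=y^2W.$$
Then $Q_{ss}=2\delta y^2$, $Q_{sy}=O(\delta y)$ and $Q_{yy}=2+O(\delta)$. Thus $\det\nabla^2Q=y^2(4\delta+O(\delta^2))$. We fix $\delta\le1/2$ so small that on this set $Q$ is convex, $W\le2$, and $\frac12\le\partial_y(y\sqrt W)\le2$.

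Put $U:=\frac\nu2y\sqrt W$. Define $g_0:=\psi(U)$ for $y>0$ and $g_0:=0$ for $y\le0$. The function $t\mapsto\psi(\sqrt t)$ has derivative $\omega(\sqrt t)/2$, so it is convex and increasing. Hence $g_0$ is convex on the upper half of $D_6$. On that half,
$$\nabla U=O(1),\qquad\nabla^2U=O(1/y),\qquad\psi'(U)=O(y),\qquad\psi''(U)=O(1).$$
So $\nabla g_0=O(y)$ and $\nabla^2g_0=O(1)$. It follows that $g_0$ is convex with Lipschitz gradient on all of $D_6$.

Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $D_4$ and is supported in the interior of $D_6$. Let $M\ge1$ be a common Lipschitz constant of the maps $\nabla(\chi g_0)$, and set
$$g_\xi:=\varepsilon_0\big(\chi g_0+M\operatorname{dist}^2(\cdot,D_2)\big).$$
Outside $D_4$, the Hessian of $\operatorname{dist}^2(\cdot,D_2)$ dominates the identity. So $g_\xi$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, and is therefore convex. Its minimizers are as stated, and its gradient is $L$-Lipschitz for small $\varepsilon_0$.

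Let $x=(s,y)$ have distance $d\le1$ from the set of minimizers. Then $d\le[y]_++\operatorname{dist}(x,D_2)$. If $y\ge d/2$, then $g_\xi(x)\ge\varepsilon_0\psi(\nu d/4)$. Otherwise $g_\xi(x)\ge\varepsilon_0d^2/4\ge\varepsilon_0\psi(d)/(2\omega(1))$. This proves (a).

On the rectangle in (b) we have $g_\xi=\varepsilon_0\psi(U)$ and $\nu y/2\le U\le\nu y$. Differentiation gives (b), with $m=\delta/\big(\sqrt W\,\partial_y(y\sqrt W)\big)$. ■

**Theorem 11** *Fix a profile $\psi$, $\alpha\in[0,1)$ and $L>0$. Suppose that*
$$\inf_n\gamma_n>0,\qquad\gamma_{n+1}-\gamma_n\to0,\qquad L\limsup_n\gamma_n<\kappa(\alpha).$$
*For an arbitrary sequence $\lambda_n\ge0$, the following are equivalent.*

*(i) $\sum_n\lambda_n=+\infty$, and the $\psi$-partition satisfies $\sum_k\Lambda_k^2<+\infty$.*

*(ii) For every problem (1) in which $L_g\le L$ and $g$ has $\psi$-growth, and for all starting points, $x_n$ converges weakly to a point of $\mathcal S$ and $f(x_n)\to\bar f$.*

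*(iii) For every such problem with $H=\mathbb R^2$, $C$ compact and $f$ bounded below, and for all starting points, $x_n$ converges to a point of $\mathcal S$.*

**Proof.** (i)⇒(ii). Write $d(x):=\operatorname{dist}(x,C)$. We have $h(x)\le\|\bar p\|d(x)$. By convexity, $g(x)\ge a\psi(a)d(x)$ when $d(x)\ge1$. Therefore, whenever $t\|\bar p\|\le a\psi(a)$,
$$\theta(t)\le\sup_{u\ge0}\{t\|\bar p\|u/a-a\psi(u)\}.$$
For $u\ge2\Lambda_k$, (11) gives
$$\ell_k\psi(u)\ge\ell_k\omega(\Lambda_k)\int_{u/2}^ut\,dt\ge\frac38u^2.$$
Let $c>0$ and $c':=c\|\bar p\|/a$. Splitting the supremum at $u=2\Lambda_k$, we obtain for large $k$
$$\ell_k\theta\Big(\frac{c\Lambda_{k+1}}{\ell_k}\Big)\le2c'\Lambda_k\Lambda_{k+1}+\frac{2c'^2}{3a}\Lambda_{k+1}^2.$$
Hence Assumption 2 holds. Since $g(x_n)\to0$, the growth condition gives $d(x_n)\to0$. Both parts of Theorem 8 apply.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Let $\underline\gamma:=\inf_n\gamma_n$ and $\overline\gamma:=\sup_n\gamma_n$, and set
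$$\rho:=\frac{1+\alpha}2,\qquad\nu:=1-\frac\alpha\rho,\qquad\mu:=(1-\rho)\nu.$$
Apply Lemma 10 with $\varepsilon_0$ so small that $A:=\overline\gamma\varepsilon_0$ satisfies $A\le1/2$ and $A\max_{[0,1]}\psi''\le\mu$. For $\varepsilon\in(0,1]$ let
$$f(s,y):=\varepsilon\big([y-2]_+^2-y\big).$$
Every pair $(f,g_\xi)$ is admissible in (iii), and $\mathcal S=[-2,2]\times\{0\}$. Write $x_n=(s_n,y_n)$.

*Step 1: $\sum_n\lambda_n=+\infty$ and $\lambda_n\to0$.* Suppose that $\sum_n\lambda_n<+\infty$. Take $x_0=x_1=(0,-1)$ and choose $\varepsilon$ with $\varepsilon\sum_n\lambda_n\le b/2$. The iterates then stay in $\{0\}\times[-1,-1/2]$, contradicting (iii). Next, along a run converging to a point of $\mathcal S$ we have $v_n\to0$, $\nabla g_\xi(x_n)\to0$ and $\nabla f(x_n)\to(0,-\varepsilon)$. The iterative step gives $\lambda_n\to0$.

From now on we assume, for a contradiction, that $\sum_k\Lambda_k^2=+\infty$. We take $x_0=x_1=(0,1)$ and fix $\varepsilon$, independently of $\xi$, such that

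$$\varepsilon\sup_n\lambda_n\le\min\Big\{\frac\mu2,\ \frac{\underline\gamma\varepsilon_0\nu}4\psi'\Big(\frac\nu4\Big)\Big\}.\tag{12}$$

*Step 2: the iterates stay in $[-1,1]\times(0,1]$, and $y_n\ge\rho y_{n-1}$.* As long as $x_n$ lies in this rectangle, Lemma 10 gives $\gamma_n\nabla g_\xi(x_n)=\big(q_n(s_n-\xi(y_n)),\,d_n\big)$, where

$$0\le d_n\le A\psi'(\nu y_n)\le\mu y_n,\qquad\frac\delta4y_nd_n\le q_n\le\mu.\tag{13}$$

With $\hat t_n:=(t_n-\rho t_{n-1})/(1-\rho)$, any scalar recursion $t_{n+1}=t_n+\alpha(t_n-t_{n-1})+F_n$ can be written as
$$\hat t_{n+1}=(1-\nu)\hat t_n+\nu\Big(t_n+\frac{F_n}\mu\Big),\qquad t_{n+1}=\rho t_n+(1-\rho)\hat t_{n+1}.$$
For $t_n=s_n$, the number $t_n+F_n/\mu$ is a convex combination of $s_n$ and $\xi(y_n)$. For $t_n=y_n$, it equals $y_n+(\varepsilon\lambda_n-d_n)/\mu$, which is nonnegative by (13). It is also at most $1$: by (12) we have $\varepsilon\lambda_n\le\mu/2$, and $\varepsilon\lambda_n\le d_n$ if $y_n\ge1/2$. By induction, $s_n,\hat s_n\in[-1,1]$, $\hat y_n\in[0,1]$ and $y_n\in(0,1]$.

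*Step 3: $\sum_nq_n=+\infty$.* Put $\zeta_n:=y_n-\alpha y_{n-1}$. By Step 2, $\nu y_n\le\zeta_n\le y_n$. Hence
$$\zeta_{n+1}=\zeta_n-d_n+\varepsilon\lambda_n,\qquad\zeta_n-d_n\ge F(\zeta_n)\ge0,$$
where $F(t):=t-A\psi'(t)=t(1-A\omega(t))$ is nondecreasing on $[0,1]$.

Let $I_k=\{m,\dots,m'\}$ and $P_n:=\lambda_m+\dots+\lambda_n$. We have $\zeta_{m+1}\ge\varepsilon P_m$. If $\ell_k\ge2$, the minimality of the block gives $\omega(P_n)<1/(\ell_k-1)$ for $m\le n<m'$. By induction, the monotonicity of $F$ and Bernoulli's inequality,
$$\zeta_{n+1}\ge\varepsilon\Big(1-\frac A{\ell_k-1}\Big)^{n-m}P_n\ge\frac\varepsilon2P_n\qquad(n\in I_k).$$
For every block, including singletons, we conclude that
$$\sum_{n\in I_k}\lambda_n\zeta_{n+1}\ge\frac\varepsilon2\sum_{n\in I_k}\lambda_nP_n\ge\frac\varepsilon4\Lambda_k^2.$$
On the other hand,
$$\varepsilon\lambda_n\zeta_{n+1}\le\zeta_{n+1}^2-(\zeta_n-d_n)^2\le\zeta_{n+1}^2-\zeta_n^2+2y_nd_n.$$
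Since $\zeta_n$ is bounded, $\sum_ny_nd_n=+\infty$. The claim follows from (13).

*Step 4: an oscillating run.* Suppose that $\xi$ equals a constant $\xi(0+)$ near $0$. By (iii), $y_n\to0$ and $s_n$ converges. Moreover,
$$s_{n+1}-\alpha s_n=s_n-\alpha s_{n-1}-q_n\big(s_n-\xi(y_n)\big).$$
The left-hand side is bounded, so Step 3 forces $s_n\to\xi(0+)$.

Fix $T>0$ and a $C^2$ function $\Theta:\mathbb R\to[-1,1]$ with $\Theta=1$ on $(-\infty,0]$, $\Theta=-1$ on $[T,\infty)$ and $|\Theta'|,|\Theta''|\le1/2$. Start with $\xi_0\equiv1$ and $\eta_0=1$.

Suppose that $\xi_j\in\Xi$ equals $(-1)^j$ on $(0,\eta_j]$. In the run for $\xi_j$, choose $n_j>j$ with $(-1)^js_{n_j}>1/2$. Then choose
$$0<\eta_j'<\min\{\eta_j/2,\,y_1,\dots,y_{n_j}\}$$
and define
$$\xi_{j+1}(y):=\begin{cases}\xi_j(y),&y\ge\eta_j',\\(-1)^j\,\Theta\big(\log(\eta_j'/y)\big),&y<\eta_j'.\end{cases}$$
This function belongs to $\Xi$ and equals $(-1)^{j+1}$ on $(0,\eta_{j+1}]$, where $\eta_{j+1}:=e^{-T}\eta_j'$.

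The pointwise limit $\xi$ belongs to $\Xi$ and agrees with $\xi_j$ on $[\eta_j',\infty)$. By Lemma 10(b), its run agrees with the run for $\xi_j$ up to index $n_j$. Thus $(-1)^js_{n_j}>1/2$ for all $j$, which contradicts (iii). ■

For monotone step sizes, the criterion reduces to the Attouch–Czarnecki condition for the profile. Let $\psi^*(t):=\sup_{u\ge0}\{tu-\psi(u)\}$.

**Corollary 12** *In the setting of Theorem 11, let $\lambda_n$ be nonincreasing. Then (i)–(iii) hold if and only if*
$$\sum_n\lambda_n=+\infty\quad\text{and}\quad\sum_n\psi^*(\lambda_n)<+\infty.$$
*For $\psi(t)=t^r/r$ with $r\ge2$ and $\lambda_n=n^{-q}$, this means $1-1/r<q\le1$.*

**Proof.** Assume (i). For $n\in I_{k+1}$, monotonicity and (11) give $\lambda_n\le\Lambda_k/\ell_k\le\psi'(\Lambda_k)$. So the supremum defining $\psi^*(\lambda_n)$ is attained in $[0,\Lambda_k]$. Hence $\sum_{n\in I_{k+1}}\psi^*(\lambda_n)\le\Lambda_k\Lambda_{k+1}$, which is summable in $k$.

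Conversely, $\psi^*$ is nondecreasing and $\psi^*(t)\ge t^2/(2\omega(1))$ for $0\le t\le\omega(1)$. Thus $\sum_n\lambda_n^2<+\infty$. Let $m'$ be the last index of $I_k$, and put $P:=\Lambda_k-\lambda_{m'}$. Minimality gives $(\ell_k-1)\omega(P)<1$, so
$$\sum_{n\in I_k\setminus\{m'\}}\psi^*(\lambda_n)\ge P^2-(\ell_k-1)\psi(P)\ge\frac{P^2}2.$$
Since $\Lambda_k^2\le2P^2+2\lambda_{m'}^2$, (i) follows. ■

**Remark 13** For quadratic growth, Theorem 11(i) says exactly that $\{\lambda_n\}\in\ell^2\setminus\ell^1$, whether or not the sequence is monotone. So the restriction $q>1/2$ in [7, Remark 12] cannot be relaxed on this class, even to $q=1/2$. The same holds for the corresponding restriction on the nonaccelerated scheme in [5, Theorem 2.3].

If $\alpha\le\sqrt5-2$ and $\gamma_n=\gamma$ is constant, Remark 9 completes the description of the parameters for every profile: statement (ii) of Theorem 11 holds if and only if $L\gamma<2(1+\alpha)$ and statement (i) holds.

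## 4 Example: intermittent evaluation of the objective gradient

We close with parameters covered by our results but not by (2). Let $\psi(t)=t^r/r$ with $r>2$, let $q\in(1/2,1)$, and let $\gamma_n=\gamma\in(0,\kappa(\alpha)/L_g)$. Define
$$n_0:=0,\qquad n_j:=n_{j-1}+\lceil j^{q(r-2)}\rceil,\qquad\lambda_{n_j}:=j^{-q}\quad(j\ge1),$$
and put $\lambda_n:=0$ at all other indices. As in gradient sliding [11], one of the two gradients is evaluated only occasionally.

The blocks of the $\psi$-partition are $I_j=\{n_{j-1}+1,\dots,n_j\}$, and $\Lambda_j=j^{-q}$. By Theorem 11, for every problem with $\psi$-growth the iterates converge weakly to a solution and $f(x_n)\to\bar f$. By Lemma 7, after $N$ evaluations of $\nabla f$,
$$\min_{j\le N}|f(x_{n_j})-\bar f|=O(N^{q-1}).$$
The exponent can be taken arbitrarily close to $-1/2$, whatever the value of $r$. The number of penalty steps between evaluations grows with $r$.

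To obtain positive step sizes, as required in [7], add $2^{-n}$ to $\lambda_n$ and set $\beta_n:=\gamma/\lambda_n$. The same blocks still satisfy (11) and $\sum_j\Lambda_j^2<+\infty$. The proof of (i)⇒(ii) uses no other property of the partition, so the conclusions persist.

Now take $H=\mathbb R$, $f(x)=(x-1)^2/2$, and $g(x)=|x|^r/r$ on $[-1,1]$, extended by its tangent lines. Then $\theta(t)=\frac{r-1}r\,t^{r/(r-1)}$ for $t\le1$. For every $q\in(1/2,\,1-1/r]$, condition (2) therefore fails, although Assumption 2 holds.
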